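# Static and kinematic limit loads of pressure-dependent materials: a sharp duality criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the static and kinematic limit loads of a homogeneous, isotropic, pressure-dependent plastic body coincide. They are equal for Lipschitz bodies with mixed boundary conditions and bounded loads whenever the material has finite strength in equibiaxial compression (uniaxial compression in two dimensions). No inf-sup condition is required. Bounded stresses and smooth velocities already give the same limit load, and truncating the yield set causes an algebraically small error. The result covers the Mohr–Coulomb criterion with any friction angle and the Hoek–Brown criterion. For conical yield sets, and for materials of finite tensile strength, the condition is also necessary. In particular, the Rankine criterion has a duality gap, and we find the exact range of Drucker–Prager parameters for which no gap can occur.

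## 1 Introduction

The subject of this paper is the duality problem of limit analysis,
$$
\lambda^*:=\sup_{\sigma\in P}\ \inf_{\substack{v\in Y\\ L(v)=1}}\int_\Omega\sigma:\varepsilon(v)\,dx\ \overset{?}{=}\ \inf_{\substack{v\in Y\\ L(v)=1}}\ \sup_{\sigma\in P}\int_\Omega\sigma:\varepsilon(v)\,dx=:\zeta^*. \tag{1.1}
$$
Here $P$ consists of the square integrable stresses with values in a convex yield set $B$, $Y$ is a Sobolev space of velocities, and $L$ is the load. One always has $\lambda^*\le\zeta^*$. Lower and upper bounds of the collapse load can be made arbitrarily close only if equality holds.

Equality is classical for bounded yield sets and for pressure-insensitive criteria such as those of von Mises and Tresca [1, 2, 12]. For soils, rocks and concrete the yield set widens indefinitely under pressure, and admissible velocities obey a pointwise dilatancy inequality. Haslinger, Repin and Sysala [5] introduced an inf-sup condition on convex cones and proved equality under it, with emphasis on the Drucker–Prager criterion. Sysala, Haslinger, Reddy and Repin [10] developed the abstract theory and recorded that the general problem is unsolved. For the Mohr–Coulomb criterion, the interchange of infimum and supremum is described in [11, Section 6] as expected but only partially justified. Gaps are known for no-tension bodies [7], where the zero stress lies on the boundary of $B$.

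The inf-sup approach cannot settle the question. Its key hypothesis fails on every three-dimensional Mohr–Coulomb body once the friction angle reaches $\arcsin(3/5)\approx36.9^\circ$. The splitting of $P$ on which it rests does not exist for the Hoek–Brown criterion. Both facts are shown in Section 6.

We replace these hypotheses by a condition on a single material strength, and we show that this condition is sharp. The main step is an estimate of the velocity gradient weighted by a possibly singular stress. It comes from a rigidity property of stresses and strain rates that do no work on each other.

Several tools are borrowed: a Hopf-type barrier, the monotonicity formula for divergence-free tensors, and the blow-up and decay scheme of regularity theory. The last step is a commutator estimate in the spirit of [3]. That positivity improves the behaviour of divergence-free tensors is known from Serre's work [9], although his inequalities are not used here.

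Section 2 states the two main theorems, which are proved in Sections 3 and 4. Section 5 gives a convergence rate for the regularization method of [10]. Section 6 treats particular yield criteria.

## 2 The primal and dual problems and the duality criterion

Let $d\in\{2,3\}$ and $\mathbb S:=\mathbb R^{d\times d}_{sym}$. We write $U_r(x)$ for an open ball and $U_r:=U_r(0)$. The body and the load satisfy the following assumptions.

- **(A1)** $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $\Gamma_f\subset\partial\Omega$ is closed and nonempty, and $\Gamma_0:=\partial\Omega\setminus\Gamma_f$.
- **(A2)** There is $c_\Gamma>0$ such that, for $z\in\Gamma_f$ and $0<r\le\operatorname{diam}\Omega$, some $z'\in\Gamma_f\cap U_r(z)$ satisfies $U_{c_\Gamma r}(z')\cap\Gamma_0=\emptyset$.
- **(A3)** $L(v)=\int_\Omega F\cdot v\,dx+\int_{\Gamma_f}f\cdot v\,ds$ with $F,f\in L^\infty$.

Assumption (A2) holds, for example, if $\Gamma_f$ is a finite union of closed Lipschitz patches. The case $\Gamma_0=\emptyset$ is allowed.

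For the yield set $B\subset\mathbb S$, define its support function, its recession cone and the polar cone:
$$
h(e):=\sup_{\tau\in B}\tau:e,\qquad C:=\{\tau\mid t\tau\in B\ \ \forall t>0\},\qquad K:=\{e\mid \tau:e\le0\ \ \forall\tau\in C\}.
$$
We assume:

- **(B1)** $B$ is closed and convex, $0\in\operatorname{int}B$, and $QBQ^\top=B$ for all orthogonal $Q$.
- **(B2)** $\operatorname{tr}\tau<0$ for all $\tau\in C\setminus\{0\}$.

Assumption (B2) means that the strengths in hydrostatic tension and in pure shear are finite. For a unit vector $n$ put $T_n:=n\otimes n-I$. The decisive condition is

- **(S)** $\sup\{t\ge0\mid tT_n\in B\}<+\infty$, that is, $T_n\notin C$.

As in [10], let
$$
Y:=\{v\in W^{1,2}(\Omega;\mathbb R^d)\mid v=0\text{ on }\Gamma_0\},\qquad P:=\{\sigma\in L^2(\Omega;\mathbb S)\mid\sigma\in B\text{ a.e.}\},
$$
$$
\Lambda_\lambda:=\Big\{\sigma\in L^2(\Omega;\mathbb S)\ \Big|\ \int_\Omega\sigma:\varepsilon(v)\,dx=\lambda L(v)\ \ \forall v\in Y\Big\}.
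$$
With $\mathcal J(v):=\int_\Omega h(\varepsilon(v))\,dx$, the dual (static) and primal (kinematic) problems read
$$
\lambda^*=\sup\{\lambda\ge0\mid P\cap\Lambda_\lambda\ne\emptyset\},\qquad \zeta^*=\inf\{\mathcal J(v)\mid v\in Y,\ L(v)=1\}.
$$

We also consider smaller classes of competitors. Let $h_M$, $\mathcal J_M$ and $\lambda_M$ be defined like $h$, $\mathcal J$ and $\lambda^*$, with $B$ replaced by $B_M:=\{\tau\in B\mid|\tau|\le M\}$. Let $\zeta_{\mathcal V}$ be defined like $\zeta^*$, with $Y$ replaced by
$$
\mathcal V:=C_c^\infty(\mathbb R^d\setminus\overline{\Gamma_0};\mathbb R^d).
$$
Then $\lambda_M\le\lambda^*\le\zeta^*\le\zeta_{\mathcal V}$.

**Theorem 2.1.** *Let (A1)–(A3), (B1), (B2) and (S) hold. Then*
$$
\lim_{M\to\infty}\lambda_M=\lambda^*=\zeta^*=\zeta_{\mathcal V}.
$$
*If this value is finite, there are $c,\beta>0$ such that $\zeta^*-\lambda_M\le cM^{-\beta}$ for all $M>0$.*

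**Theorem 2.2.** *Let (B1) and (B2) hold, together with at least one of the following:*

1. *the largest principal stress is bounded above on $B$;*
2. *$\sup_{\tau\in B}\operatorname{dist}(\tau,C)<+\infty$.*

*If (S) fails, there are a body and a load satisfying (A1)–(A3) for which $\lambda^*<+\infty=\zeta^*$.*

The first alternative is finiteness of the tensile strength. The second is equivalent to the splitting assumption (D3) of [10]. In either class, therefore, **equality holds in (1.1) for all bodies and loads if and only if (S) holds**.

## 3 The proof of Theorem 2.1

We first represent the load by a measure-valued stress $\sigma$. We then test its equilibrium equation with a mollified velocity, so that only bounded averages of $\sigma$ enter the main term. The mollifier must vary in space, and Sections 3.3 and 3.4 control the resulting error.

The letter $c$ denotes constants that may depend on the body, the material, the load and the factor $\lambda$ fixed below. They never depend on $M$ or on the velocity field.

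### 3.1 The recession cone

The closure of $\operatorname{dom}h$ is $K$ [8, Corollary 14.2.1]. Hence $h$ is bounded on compact subsets of $\operatorname{int}K$. By (B2), $I\in\operatorname{int}K$. Since normalized divergent sequences in $B$ accumulate in $C$, (B2) also gives
$$
|\tau|\le c-c'\operatorname{tr}\tau\qquad\forall\tau\in B. \tag{3.1}
$$
For $M\ge1$, the set $B_M$ contains a fixed ball about $0$ and the set $\{\tau\in C\mid|\tau|\le M\}$. Therefore
$$
|e|\le c\,h_M(e),\qquad M\operatorname{dist}(e,K)\le h_M(e). \tag{3.2}
$$

**Lemma 3.1.** *Let (B1) and (B2) hold.*

*(a) If $C\ne\{0\}$, then $-I\in C$. If $C\not\subset\mathbb RI$, then $|A|\le c\operatorname{tr}A$ on $K$.*

*(b) If $T\in C$, $A\in K$ and $T:A=0$, then $TA=AT$.*

*(c) If $A_1,A_2\in K$ are linearly independent, then $C\cap A_1^\perp\cap A_2^\perp$ lies in a line. For $d=2$, the set $C\cap A^\perp$ lies in a line for every $A\in K\setminus\{0\}$.*

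*(d) If (S) holds, then $|T|\le-c\,n\cdot Tn$ for all $T\in C$ and all unit vectors $n$. In particular, $n\otimes n\in\operatorname{int}K$.*

*Proof.* (a) The average of $QTQ^\top$ over all $Q$ is $(\operatorname{tr}T/d)I$. Thus $-I\in C$, and $\operatorname{tr}A\ge0$ on $K$. Suppose that $A\in K$, $\operatorname{tr}A=0$ and $T\in C\setminus\mathbb RI$. The function $Q\mapsto QTQ^\top:A$ is nonpositive with mean zero, so it vanishes. The rotations of a nonzero deviator span all deviators, hence $A=0$. Compactness gives the inequality.

(b) The same function has a maximum at $Q=I$. Differentiating there gives $TA=AT$.

(c) We may assume $C\not\subset\mathbb RI$. Let $d=2$. If $A\in\mathbb RI$, then $C\cap A^\perp=\{0\}$. Otherwise its elements are diagonal in the eigenbasis of $A$ and orthogonal to $A$, so they lie in a line.

Let $d=3$, and suppose that $T_1,T_2\in C\cap A_1^\perp\cap A_2^\perp$ are independent. The planes $\operatorname{span}\{T_1,T_2\}$ and $\operatorname{span}\{A_1,A_2\}$ are orthogonal and commute with each other. Neither contains $I$, because $\operatorname{tr}A_1\neq0\neq\operatorname{tr}T_1$.

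Every plane in $\mathbb S$ not containing $I$ contains a matrix with simple spectrum. Indeed, if two generators have a double eigenvalue, then modulo $I$ they are multiples of distinct matrices $n_1\otimes n_1$ and $n_2\otimes n_2$, whose difference has simple spectrum. It follows that both planes are diagonal in one basis. This is impossible, since the diagonal matrices form a three-dimensional space.

(d) Suppose that $T\in C\setminus\{0\}$ and $n\cdot Tn\ge0$. Then $T-(n\cdot Tn)I$ belongs to $C$ and has negative trace. Its average over the orthogonal maps fixing $n$ is a positive multiple of $T_n$, contrary to (S). Compactness completes the proof. ∎

For the rest of Section 3 we assume the hypotheses of Theorem 2.1 and fix a finite $\lambda\in(0,\zeta_{\mathcal V}]$. (If $\zeta_{\mathcal V}=0$, there is nothing to prove.) Thus
$$
\lambda L(v)\le\mathcal J(v)\qquad\forall v\in\mathcal V. \tag{3.3}
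$$

### 3.2 A stress measure and its Harnack inequality

**Lemma 3.2.** *For every $\vartheta\in(0,1)$ there are $w\in C_c^\infty(U_2;\mathbb R^d)$, $\chi\in C_c(U_\vartheta;\mathbb S)$ and $c_\vartheta$ such that*
$$
h\big(\varepsilon(w)(x)-\chi(x)+e\big)\le c_\vartheta1_{U_2}(x)\qquad\text{whenever }|e|\le1_{U_1}(x).
$$

*Proof.* Write $r=|x|$ and $n=x/r$. Let $\phi(r)=\exp(-\mu/(3/2-r))$ for $r<3/2$, and $\phi=0$ otherwise. Put $w=-t\phi(r)n$ for $r\ge\vartheta/2$ and extend it smoothly inside. For $\vartheta/2\le r<3/2$,
$$
\varepsilon(w)=t|\phi'(r)|\Big[n\otimes n+\frac{(3/2-r)^2}{\mu r}\,T_n\Big].
$$
By Lemma 3.1(d), the bracket stays in a compact subset of $\operatorname{int}K$ if $\mu$ is large. For large $t$, the same is then true of $\varepsilon(w)+e$ when $\vartheta/2\le r\le1$ and $|e|\le1$. Finally take $\chi=-\psi I$, where $0\le\psi\in C_c(U_\vartheta)$ is sufficiently large on $\overline U_{\vartheta/2}$. ∎

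Let $\tau$ be a divergence-free $C$-valued measure on $U_{2r}(x)$. Integrating the rescaled $K$-valued field $\varepsilon(w)-\chi+e$ against $\tau$, and taking the supremum over $e$, gives
$$
|\tau|(U_r(x))\le c_\vartheta|\tau|(U_{\vartheta r}(x)). \tag{3.4}
$$

We call a ball $U_r(x)$ *interior* if $U_{3r}(x)\subset\Omega$.

**Lemma 3.3.** *There is an $\mathbb S$-valued Radon measure $\sigma$ on $\Omega':=\overline\Omega\setminus\overline{\Gamma_0}$, concentrated on $\Omega$, such that*
$$
\int\varepsilon(v):d\sigma=\lambda L(v)\quad\forall v\in\mathcal V,\qquad \int\phi\,d\sigma\in\Big(\int\phi\,dx\Big)B\quad\text{for }0\le\phi\in C_c(\Omega). \tag{3.5}
$$
*Put $m(U_r(x)):=1+r^{-d}|\sigma|(U_r(x))$. There is $N\ge1$ such that, for interior balls,*
$$
m(U_r(x))\le c\,b^N m(U_{r'}(x'))\qquad\text{if }\ r,\,r',\,|x-x'|\le b\min\{r,r'\}, \tag{3.6}
$$
$$
m(U_r(x))\le c\,\big(\operatorname{dist}(x,\Gamma_f)/r\big)^N. \tag{3.7}
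$$

*Proof.* For $e\in C_c(\Omega';\mathbb S)$ define
$$
p(e):=\inf_{v\in\mathcal V}\Big\{\int_\Omega h(e+\varepsilon(v))\,dx-\lambda L(v)\Big\}.
$$
This functional is positively homogeneous, and it is subadditive on $\{p<+\infty\}$. By (3.3), $p(0)=0$.

Suppose that $U_{2r}(x)\cap\Gamma_0=\emptyset$ and $r\le\operatorname{diam}\Omega$. The field $v=rw((\cdot-x)/r)$ belongs to $\mathcal V$, and $|L(v)|\le c_\vartheta r^d$ by (A3). With $\chi_{x,r}:=\chi((\cdot-x)/r)$, Lemma 3.2 gives
$$
p(e-\chi_{x,r})\le c_\vartheta r^d\qquad\text{if }|e|\le1_{U_r(x)}. \tag{3.8}
$$
Now let $z\in\partial\Omega$ and $U_{3r}(z)\cap\Gamma_0=\emptyset$. Since $\Omega$ is Lipschitz, $U_{r/2}(z)\setminus\overline\Omega$ contains a ball $U_{\vartheta r}(x)$, with $\vartheta$ depending only on $\Omega$. Then $\chi_{x,r}=0$ on $\Omega'$, so
$$
p(e)\le cr^d\qquad\text{if }|e|\le1_{U_{r/2}(z)}. \tag{3.9}
$$

Call $x\in\Omega'$ regular if $p$ is bounded above on $\{|e|\le1_{U_r(x)}\}$ for some $r>0$. The regular set is open, and it is nonempty by (A2) and (3.9). It is also closed in $\Omega'$: near a limit point, apply (3.8) with a fixed radius, a nearby regular centre, and $\vartheta$ so small that $p(\chi_{x,r})<+\infty$. As $\Omega'$ is connected, every point is regular.

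A partition of unity now gives $p(e)\le c_E\|e\|_\infty$ for $e$ supported in a compact set $E\subset\Omega'$. Since $p(0)=0$, the functional $p$ is finite. The Hahn–Banach and Riesz theorems provide a Radon measure with $\int e:d\sigma\le p(e)$. The inequalities $p(\varepsilon(v))\le\lambda L(v)$ and $p(\phi A)\le h(A)\int\phi\,dx$ yield (3.5).

By (3.9), $|\sigma|(U_{r/2}(z))\le cr^d$ for the boundary balls considered there. A compact subset of $\partial\Omega\cap\Omega'$ is covered by $O(r^{1-d})$ such balls, so it has $|\sigma|$-measure zero.

By (3.8) with $\vartheta=1/4$, interior balls satisfy $m(U_r(x))\le c\,m(U_{r'}(x'))$ whenever $|x-x'|\le r/4$ and $r/2\le r'\le2r$. In a Lipschitz domain, two balls as in (3.6) can be joined by at most $c(1+\log b)$ such steps. This is the Harnack chain property [6], and it proves (3.6).

Finally, let $R=\operatorname{dist}(x,\Gamma_f)$. By (A2) and (3.9), there is an interior ball of radius comparable to $R$, within distance $cR$ of $x$, for which $m\le c$. Hence (3.7) follows from (3.6). ∎

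### 3.3 Rigidity of complementary fields

For a unit vector $n$ and $\omega\in(0,\pi/2)$ put
$$
Z:=\{z\in U_1\mid z\cdot n>|z|\cos\omega\},\qquad D:=U_\varrho(n/2),\qquad\varrho:=\tfrac18\sin\omega.
$$
Then $Z$ is open and convex, and $U_{4\varrho}(n/2)\subset Z$. We write $tD:=\{tz\mid z\in D\}$.

An $\mathbb S$-valued measure $e$ is *compatible* if it satisfies the Saint-Venant equations
$$
\partial_{kl}e_{ij}+\partial_{ij}e_{kl}=\partial_{jl}e_{ik}+\partial_{ik}e_{jl}.
$$
Weak limits of symmetric gradients are compatible. We write $\hat e:=de/d|e|$.

**Lemma 3.4.** *There are $\kappa\in(0,1)$ and $c$, depending only on $C$ and $\omega$, with the following property. Let $e$ be a compatible $K$-valued measure on $U_1$ with $0\in\operatorname{supp}e$. Let $\tau$ be a divergence-free $C$-valued measure on $\operatorname{supp}e+Z$. Suppose that*
$$
\hat e(y):\tau=0\ \text{ on }y+Z\qquad\text{for }|e|\text{-a.e. }y. \tag{3.10}
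$$
*Then $\Theta(t):=t^{-d}|\tau|(tD)$ satisfies $\Theta(t)\le c\,t^{-\kappa}\Theta(1)$ for $0<t\le1$.*

*Proof.* If $\tau$ takes values in a line on a connected open set, then it is constant there, because nonzero elements of $C$ are invertible. For $d=2$, Lemma 3.1(c) therefore shows that $\tau$ is constant on $y+Z$ for points $y$ arbitrarily close to $0$. Hence $\Theta$ is constant.

Let $d=3$. Let $s_*$ be the supremum of those $s\in[0,1]$ for which $e|_{U_s}$ takes values in a line. If $s_*<s\le1$, there are $y_1,y_2\in U_s$ satisfying (3.10) with $\hat e(y_1),\hat e(y_2)\in K$ independent. By Lemma 3.1(c), $\tau$ is constant on $(y_1+Z)\cap(y_2+Z)$. This set contains $tD$ for $s/\varrho\le t\le1$. Thus $\Theta(t)=\Theta(1)$ for $s_*/\varrho<t\le1$, which settles the case $s_*=0$.

Assume $s_*>0$ and put $\ell:=s_*/8$. By (3.4), the values of $\Theta$ at comparable arguments are comparable. So $\Theta(t)\le c\,\Theta(1)$ for $\ell\le t\le1$, and it remains to prove
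$$
\Theta(t)\le c\,(\ell/t)^\kappa\,\Theta(\ell),\qquad 0<t\le\ell. \tag{3.11}
$$

On $U_{s_*}$ we have $e=gA$, where $A\in K\setminus\{0\}$ and $g$ is a scalar measure with $0\in\operatorname{supp}g$. Since $Z$ is open, (3.10) gives $A:\tau=0$ on $\operatorname{supp}g+Z$. There $\tau$ commutes with $A$, by Lemma 3.1(b). If $A$ is semidefinite, then $\tau=0$ on $Z$ by Lemma 3.1(d). We may thus assume that $A=\operatorname{diag}(A_1,A_2,A_3)$ is indefinite. Compatibility reads
$$
A_i\partial_{jj}g+A_j\partial_{ii}g=0,\qquad A_k\partial_{ij}g=0\qquad(i,j,k\text{ distinct}). \tag{3.12}
$$
Write $x=(x',x_3)$. By Lemma 3.1(d), each measure $-\tau_{ii}$ is comparable to $|\tau|$.

*Case 1: $\det A=0$.* Arrange that $A_3=0$ and $A_1A_2<0$. By (3.12), $\partial_3g$ is constant. So either $g$ has full support or it is independent of $x_3$. In both cases $\operatorname{supp}g$ contains the part of the $x_3$-axis lying in $U_{s_*}$. Consequently
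$$
\ell D\subset Z'\times(-\ell,\ell)\subset\operatorname{supp}g+Z,
$$
where $Z'$ is the projection of $\ell Z$ onto the $x'$-plane.

On this product, $\tau$ is diagonal and $A_1\tau_{11}+A_2\tau_{22}=0$. Equilibrium then shows that $\tau_{11}$ depends only on $x_3$, and $\tau_{33}$ only on $x'$. Since these two measures are comparable, $|\tau|$ is comparable to a constant multiple of Lebesgue measure on the product. Hence $\Theta(t)\le c\,\Theta(\ell)$.

*Case 2: $\det A\ne0$.* Now (3.12) gives $\nabla^2g=0$, so $g$ has full support. Therefore $\tau$ is defined, and commutes with $A$, on all of $U_{s_*}$. Arrange that $A_3$ is a simple eigenvalue. Then $\tau_{13}=\tau_{23}=0$ and $\partial_3\tau_{33}=0$. On the cylinder $\{|x'|<2\ell,\ |x_3|<2\ell\}$ we can thus write $-\tau_{33}=\pi\otimes dx_3$.

Average $-(\tau_{ij})_{i,j\le2}$ in $x_3$ against a smooth probability density with compact support in $(-2\ell,2\ell)$. The result is a planar divergence-free measure $\tilde\tau$ whose trace is comparable to $\pi$. By Lemma 3.1(d), there is $\eta\in(0,1)$, depending only on $C$, such that $(1+\eta)\tilde\tau\le(\operatorname{tr}\tilde\tau)I$.

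Let $\phi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[3/2,\infty)$. Put
$$
\Phi(r):=\int\phi(|x'|/r)\,d\operatorname{tr}\tilde\tau,\qquad 0<r\le\ell.
$$
Testing $\operatorname{div}\tilde\tau=0$ with $\phi(|x'|/r)x'$ gives $(1+\eta)\Phi(r)\le r\Phi'(r)$. Hence
$$
|\tau|(U_t)\le ct\,\Phi(t)\le ct\,(t/\ell)^{1+\eta}\Phi(\ell)\le c\,(t/\ell)^{2+\eta}|\tau|(U_{3\ell}).
$$
By (3.4), $|\tau|(U_{3\ell})\le c|\tau|(\ell D)$. This proves (3.11) with $\kappa=1-\eta$. ∎

### 3.4 A weighted estimate

Since $\Omega$ is Lipschitz, there are $\omega$ and $r_\Omega>0$ with the following property. For each $x_0\in\Omega$, the axis of $Z$ can be chosen so that
$$
y+r_\Omega Z\subset\Omega\qquad\forall y\in\overline\Omega\cap U_{r_\Omega}(x_0).
$$
Put $r(x_0):=\epsilon_0\operatorname{dist}(x_0,\Gamma_f)$, where $\epsilon_0\le1/100$ is so small that $100\,r(x_0)\le r_\Omega$ throughout $\Omega$.

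In this subsection we use the coordinates $(x-x_0)/r(x_0)$ and rescale $\sigma$ as a density. All constants will be independent of $x_0$. In these coordinates $|\operatorname{div}\sigma|\le c$ in $\Omega$, and (3.6), (3.7) and the inclusion in (3.5) are unchanged. For $y\in\overline\Omega\cap\overline U_8$ and $0<s\le1$, define $m_s(y):=m(y+sD)$. By (3.7),
$$
m_s(y)\le cs^{-N}. \tag{3.13}
$$

For a kernel $k$, write $k_s:=s^{-d}k(\cdot/s)$. Fix probability densities $k^1,k^2,\ldots\in C_c^\infty(Z)$ that separate Radon measures on $Z$. They are rotated together with $Z$. Put
$$
\sigma^i_s(y):=\int k^i_s(x-y)\,d\sigma(x).
$$
Let $\mathcal U$ be the set of $u\in C^\infty(\overline U_8;\mathbb R^d)$ whose support relative to $U_8$ lies in $\Omega$.

**Lemma 3.5.** *There is $c_0$ such that for every $\theta\in(0,1)$ there is $l\in\mathbb N$ with the following property. If $u\in\mathcal U$, $e=\varepsilon(u)$, $z\in\overline\Omega$, $0<s\le1$ and $U_{2s}(z)\subset U_8$, then*
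$$
\begin{aligned}
\int_{U_s(z)}m_{\theta s}|e|\,dy\le{}&c_0\theta^{-\kappa}m_s(z)\int_{U_{2s}(z)}|e|\,dy\\
&+l\int_{U_{2s}(z)}\Big(|e|+m_s(z)\operatorname{dist}(e,K)+\sum_{i\le l}|\sigma^i_s:e|\Big)dy.
\end{aligned}\tag{3.14}
$$

*Proof.* The constant $c_0$ is chosen at the end. Fix $\theta$, and suppose that (3.14) fails for every $l$, with $x_0,z,s,u$ depending on $l$. After a similarity transformation we have $z=0$, $s=1$ and a fixed cone $Z$. Denote the resulting objects by $\Omega_l,\sigma_l,e_l$. Normalize $\int_{U_2}|e_l|=1$, and put $a_l:=m_1(0)$ and $\tau_l:=\sigma_l/a_l$.

By (3.6), $m_\theta\le c_\theta a_l$ on $\overline\Omega_l\cap U_2$. The failure of (3.14) therefore implies
$$
a_l\to\infty,\qquad\int_{U_2}\operatorname{dist}(e_l,K)\to0,\qquad\int_{U_2}|\tau_l^i:e_l|\to0\quad\forall i, \tag{3.15}
$$
where $\tau^i_l(y):=\int k^i(x-y)\,d\tau_l(x)$.

Pass to a subsequence such that $e_l\rightharpoonup e$ and $|e_l|\rightharpoonup\mu$ as measures on $U_2$, and $\overline\Omega_l\cap\overline U_2\to S$ in the Hausdorff metric. Then $e$ is compatible and $K$-valued, and $\operatorname{supp}\mu\subset S$.

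Each point of $S+Z$ is the centre of a fixed ball that is interior to $\Omega_l$ for large $l$. By (3.6), we may thus assume that $\tau_l\rightharpoonup\tau$ locally on $S+Z$. Since $a_l\to\infty$, the measure $\tau$ is $C$-valued and divergence-free. Moreover, (3.6) gives $|\tau|(y+D)\le c$ for $y\in S$.

Let $\Sigma:=\overline U_1\cap\operatorname{supp}\mu$. We claim that
$$
\theta^{-d}|\tau|(y+\theta D)\le c\,\theta^{-\kappa}\qquad\forall y\in\Sigma. \tag{3.16}
$$
If $C\subset\mathbb RI$, then $\tau$ is constant on $y+Z$ and the claim is clear. Otherwise, Lemma 3.1(a) and (3.15) give $\mu\le c\operatorname{tr}e$, so $\operatorname{supp}\mu=\operatorname{supp}e$. For each $i$, the functions $\tau^i_l$ converge uniformly near $S$ to the corresponding average $\tau^i$ of $\tau$. By (3.15), $\tau^i:e=0$. As the $k^i$ form a countable separating family, (3.10) holds. Lemma 3.4, applied on $U_1(y)$, proves (3.16).

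By (3.1) and (3.5), $|\tau_l|\le ca_l^{-1}dx-c'\operatorname{tr}\tau_l$. Hence $\limsup|\tau_l|(E)\le c|\tau|(E)$ for compact $E\subset S+Z$. Together with (3.4) and (3.16), this gives
$$
\limsup\, m_\theta(y_l)/a_l\le c_1\theta^{-\kappa}
$$
along any subsequence with $\overline\Omega_l\ni y_l\to y\in\Sigma$. Here $c_1$ is independent of $\theta$ and $c_0$.

So there is an open neighbourhood $W$ of $\Sigma$ such that $m_\theta\le2c_1\theta^{-\kappa}a_l$ on $W\cap\overline\Omega_l$ for large $l$. On the remaining set, $m_\theta\le c_\theta a_l$ and $\int_{\overline U_1\setminus W}|e_l|\to0$. Thus
$$
\limsup\, a_l^{-1}\int_{U_1}m_\theta|e_l|\le2c_1\theta^{-\kappa}.
$$
For $c_0:=3c_1$, this contradicts the failure of (3.14). ∎

Let $b\ge1$. We call $k\in C_c^\infty(U_b)$ a *$b$-inward kernel* if $\|k\|_{C^1}\le b$ and
$$
U_{s/b}(y+sz)\subset\Omega\qquad\text{for }y\in\overline\Omega\cap U_8,\ \ z\in\operatorname{supp}k,\ \ 0<s\le1/b.
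$$
Each $k^i$ is $b$-inward for some $b$ depending on $i$. Fix $\kappa'\in(\kappa,1)$.

**Lemma 3.6.** *For every $b$ there are $c,\delta_0>0$ with the following property. If $0<\delta\le\delta_0$, $M\ge\delta^{-N-1}$, $u\in\mathcal U$ and $k$ is $b$-inward, then*
$$
\int_{\Omega\cap U_1}|\nabla u*k_\delta|\,d|\sigma|\le c\,\delta^{-\kappa'}\mathcal E,\qquad\mathcal E:=\int_{U_8}\big(h_M(\varepsilon(u))+|u|\big)\,dy.
$$

*Proof.* Put $G(s,t):=\int_{U_t}m_s|\varepsilon(u)|\,dy$. Call an exponent $q\ge\kappa'$ *good* if, for each $t<8$,
$$
G(s,t)\le c_t\,s^{-q}\mathcal E\qquad\text{for }\delta\le s\le1,
$$
with $c_t$ independent of $x_0,u,\delta,M$. By (3.2) and (3.13), $N$ is good. We show that if $q$ is good, then so is $q':=\max\{q-1,\kappa'\}$.

For $s$ bounded away from zero, the required estimate follows from (3.13). We therefore consider $\delta\le s\le s_1$, where $s_1$ is small in terms of $t$ and the kernels involved.

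*Step 1: mollified velocities.* For an inward kernel $k$ and $t<8$, let
$$
I_j(k,s):=\int_{\Omega\cap U_t}|\nabla^ju*k_s|\,d|\sigma|.
$$
By (3.6), $s^{-d}|\sigma|(y+s\operatorname{supp}k)\le c\,m_s(y)$. The identity $\partial_{jl}u_i=\partial_j\varepsilon_{il}+\partial_l\varepsilon_{ij}-\partial_i\varepsilon_{jl}$ and Fubini's theorem then give
$$
I_2(k,s)\le cs^{-1}G(s,t+bs)\le cs^{-1-q}\mathcal E.
$$
For every smooth $w$,
$$
\partial_s(w*k_s)=-\sum_i\partial_iw*(z_ik)_s, \tag{3.17}
$$
and the kernels $z_ik$ are again inward, with a larger $b$. At the fixed scale $s_1$, both $I_0$ and $I_1$ are bounded by $c\int_{U_8}|u|$. Integrating (3.17) from $s$ to $s_1$, first for $w=\nabla u$ and then for $w=u$, we obtain
$$
I_1(k,s)\le cs^{-q}\mathcal E,\qquad I_0(k,s)\le cs^{-q'}\mathcal E. \tag{3.18}
$$

*Step 2: the power of the averaged stress.* Fix $i$. Let $\phi\in C_c^\infty(U_8)$ satisfy $0\le\phi\le1$ and $\phi=1$ near $\overline U_t$. Put
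$$
w:=u*k^i_s,\qquad\tilde\sigma(y):=\int\phi(x)k^i_s(x-y)\,d\sigma(x).
$$
Then $\phi w\in C_c^\infty(\Omega)$. Equilibrium and (3.18) give
$$
\Big|\int\tilde\sigma:\varepsilon(u)\,dy\Big|=\Big|\int\phi\,\varepsilon(w):d\sigma\Big|\le c\int\phi|w|\,dx+\int|w||\nabla\phi|\,d|\sigma|\le cs^{-q'}\mathcal E.
$$
By (3.5) and $0\in B$, we have $\tilde\sigma\in B$. Also $|\tilde\sigma|\le c_is^{-N}\le M$ if $\delta_0$ is small in terms of $i$. Thus $\tilde\sigma:\varepsilon(u)\le h_M(\varepsilon(u))$, and therefore
$$
|\tilde\sigma:\varepsilon(u)|\le2h_M(\varepsilon(u))-\tilde\sigma:\varepsilon(u).
$$
Since $\tilde\sigma=\sigma^i_s$ on $\overline\Omega\cap U_t$, it follows that
$$
\int_{U_t}|\sigma^i_s:\varepsilon(u)|\,dy\le cs^{-q'}\mathcal E. \tag{3.19}
$$

*Step 3: iteration.* Sum (3.14) over a maximal $s$-separated set of points $z\in\overline\Omega\cap U_t$. By (3.6), $m_s(z)\le c\,m_s(y)$ for $y\in\overline\Omega\cap U_{2s}(z)$. By (3.13), $m_s(z)\le M$. Using (3.2) and (3.19), we get
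$$
G(\theta s,t)\le c_2\theta^{-\kappa}G(s,t+2s)+c_\theta s^{-q'}\mathcal E.
$$
Here $c_2$ is independent of $\theta$, $t$ and $q$, and $c_\theta$ is locally uniform in $t<8$.

Fix $\theta\le1/2$ with $c_2\theta^{\kappa'-\kappa}\le1/2$. This fixes $l$, so Step 2 is needed for only finitely many kernels. The function $\Psi(s):=s^{q'}G(s,t+4s)$ satisfies
$$
\Psi(\theta s)\le\tfrac12\Psi(s)+c\,\mathcal E\qquad(\delta\le s\le s_1),
$$
and $\Psi\le c\,\mathcal E$ on $[\theta s_1,s_1]$. Hence $\Psi\le c\,\mathcal E$ on $[\delta,s_1]$, and $q'$ is good.

After finitely many repetitions, $\kappa'$ is good. The first inequality in (3.18) now proves the lemma. ∎

### 3.5 Proof of Theorem 2.1

Let $\delta$ be small and $M:=\delta^{-N-1}$. We first show that
$$
\lambda L(v)\le\big(1+c\,\delta^{1-\kappa'}\big)\mathcal J_M(v)\qquad\forall v\in\mathcal V. \tag{3.20}
$$

*Step 1: local mollifications.* By the Vitali covering lemma, there are points $x_j\in\Omega$, with radii $r_j:=r(x_j)$, such that the balls $U_{r_j/2}(x_j)$ cover $\Omega$ and the balls $U_{r_j/10}(x_j)$ are disjoint. Put $U^j:=U_{r_j}(x_j)$. The balls $U_{9r_j}(x_j)$ have bounded overlap, and $1/2\le r_i/r_j\le2$ when $U^i$ meets $U^j$. Only finitely many radii exceed any given positive number. Choose $0\le\phi_j\in C_c^\infty(U^j)$ with $\sum\phi_j=1$ on $\Omega$ and $|\nabla\phi_j|\le c/r_j$.

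Let $v\in\mathcal V$, and redefine it to be zero outside $\Omega$. It remains smooth on $\mathbb R^d\setminus\Gamma_f$. Put
$$
E_j:=\int_{U_{9r_j}(x_j)}h_M(\varepsilon(v))\,dx,\qquad\text{so that}\qquad\sum_jE_j\le c\,\mathcal J_M(v).
$$

We use the Korn–Poincaré inequality [12]: on a ball of radius $r$, some infinitesimal rigid motion $R$ satisfies $\int|v-R|\le cr\int|\varepsilon(v)|$. If $U_{8r_j}(x_j)\subset\Omega$, let $R_j$ be such a motion for this ball. Otherwise put $R_j:=0$. In the latter case $v$ vanishes on a ball of radius comparable to $r_j$ inside $U_{9r_j}(x_j)$, so the inequality holds on $U_{9r_j}(x_j)$ with $R=0$. In both cases $u_j:=v-R_j$ satisfies
$$
\int_{U_{8r_j}(x_j)}|u_j|\,dx\le cr_j\int_{U_{9r_j}(x_j)}|\varepsilon(v)|\,dx\le cr_jE_j. \tag{3.21}
$$
The rescaled field $u_j(x_j+r_j\,\cdot)/r_j$ belongs to $\mathcal U$ and has $\mathcal E\le cr_j^{-d}E_j$.

Fix a probability density in $C_c^\infty(D)$. Let $\rho_j$ be this density, rotated with the cone chosen at $x_j$ and scaled to size $\delta r_j$. On $U^j$ define
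$$
v_j:=R_j+u_j*\rho_j.
$$
Then $\phi_j(v_j-v)\in C_c^\infty(\Omega)$.

*Step 2: comparison estimates.* We claim that
$$
\int_{U^j}|v_j-v|\,dx\le c\,\delta^{1-\kappa'}r_jE_j,\qquad\int_{\Omega\cap U^i\cap U^j}|v_i-v_j|\,d|\sigma|\le c\,\delta^{1-\kappa'}r_j(E_i+E_j). \tag{3.22}
$$
For the first inequality, repeat Step 1 of Lemma 3.6 with Lebesgue measure in place of $|\sigma|$. Then $I_2\le cs^{-1}\mathcal E$, and hence $I_1\le cs^{-\kappa'}\mathcal E$, for all small $s>0$. It remains to integrate (3.17) from $0$ to $\delta$.

For the second inequality, write $R:=R_j-R_i$ and
$$
v_i-v_j=u_j*(\rho_i-\rho_j)+(R*\rho_i-R).
$$
By (3.21), $|\nabla R|\le cr_j^{-d}(E_i+E_j)$. So the last term is at most $c\,\delta r_j^{1-d}(E_i+E_j)$. It is nonzero only if $U^i$ or $U^j$ is interior, and then $|\sigma|(U^i\cap U^j)\le cr_j^d$ by (3.7).

In the coordinates attached to $x_j$, write $\rho_j=k_\delta$ and $\rho_i=k'_\delta$. We have
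$$
k-k*k'=\operatorname{div}\tilde k,\qquad\tilde k(z):=\int_0^1\!\!\int k(z-tz')\,k'(z')\,z'\,dz'\,dt,
$$
and similarly with $k$ and $k'$ interchanged. The support of $\tilde k$ lies in $\operatorname{supp}k+[0,1]\operatorname{supp}k'$. The cones chosen at $x_i$ and $x_j$ both point into $\Omega$ throughout $\overline\Omega\cap U_{10}$. Applying the two translations in succession shows that the components of $\tilde k$ are $b$-inward, with $b$ independent of $i$ and $j$.

Thus $u*(k_\delta-k'_\delta)$ is $\delta$ times a finite sum of first derivatives of $u$ convolved with inward kernels at scale $\delta$. Lemma 3.6 completes the proof of (3.22).

*Step 3: summation.* Test (3.5) with $v$ and with each $\phi_j(v_j-v)$. This gives
$$
\begin{aligned}
\lambda L(v)={}&\sum_j\int\phi_j\,\varepsilon(v_j):d\sigma+\sum_j\int\big((v_j-v)\otimes\nabla\phi_j\big):d\sigma\\
&-\lambda\sum_j\int_\Omega\phi_jF\cdot(v_j-v)\,dx.
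\end{aligned}\tag{3.23}
$$
The sums converge absolutely. Indeed, (3.21) shows that $|\varepsilon(v_j)|$ and $|v_j-v|/r_j$ are at most $c\|\nabla v\|_{L^\infty(\Omega)}$. The $j$th terms vanish unless $U_{9r_j}(x_j)$ meets $\operatorname{supp}v$. Hence all integrands are supported in one compact subset of $\Omega'$, where $|\sigma|$ is finite.

On $\Omega$ we have
$$
\sum_j(v_j-v)\otimes\nabla\phi_j=\sum_{i,j}\phi_i\,(v_j-v_i)\otimes\nabla\phi_j.
$$
By (3.22), the second and third sums in (3.23) are therefore bounded in absolute value by $c\,\delta^{1-\kappa'}\mathcal J_M(v)$.

The $j$th term of the first sum equals $\int_\Omega S_j:\varepsilon(v)\,dy$, where
$$
S_j(y):=\int\phi_j(x)\rho_j(x-y)\,d\sigma(x).
$$
On the support of this integrand, $\phi_j(x)\le t_j(y):=\phi_j(y)+c\,\delta1_{U_{2r_j}(x_j)}(y)$. By (3.5), $S_j\in t_jB$. By (3.13), $|S_j|\le ct_j\delta^{-N}\le t_jM$. Hence $S_j:\varepsilon(v)\le t_jh_M(\varepsilon(v))$. Since $\sum t_j\le1+c\delta$ on $\Omega$, we obtain (3.20).

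*Step 4: a bounded stress.* Put $\lambda':=\lambda/(1+c\,\delta^{1-\kappa'})$. By (3.20), the map $\varepsilon(v)\mapsto\lambda'L(v)$ is a well-defined linear functional on $\varepsilon(\mathcal V)\subset L^1(\Omega;\mathbb S)$. It is dominated by the continuous sublinear functional $e\mapsto\int_\Omega h_M(e)\,dx$. The Hahn–Banach theorem yields $\sigma_M\in L^\infty(\Omega;\mathbb S)$ with $\sigma_M\in B_M$ a.e. and
$$
\int_\Omega\sigma_M:\varepsilon(v)\,dx=\lambda'L(v)\qquad\forall v\in\mathcal V.
$$

Both sides are continuous in the $W^{1,1}$ norm, and $\mathcal V$ is dense in $Y$ for that norm. To see the density, note that by (A2) no point of $\Gamma_f$ is a density point of $\overline{\Gamma_0}$ in $\partial\Omega$. So $\overline{\Gamma_0}\setminus\Gamma_0$ has surface measure zero. The trace of any $v\in Y$ is therefore an $L^1$-limit of traces of fields in $\mathcal V$. Density follows because the trace operator maps $W^{1,1}(\Omega)$ onto $L^1(\partial\Omega)$, with kernel equal to the closure of $C_c^\infty(\Omega)$ [4].

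Thus $\sigma_M\in\Lambda_{\lambda'}$, and for large $M$,
$$
\lambda_M\ge\lambda-cM^{-\beta},\qquad\beta:=\frac{1-\kappa'}{N+1}.
$$
Enlarging $c$ covers all $M>0$. Since $\lambda\le\zeta_{\mathcal V}$ was an arbitrary finite positive number, the theorem follows. ∎

## 4 The proof of Theorem 2.2

Assume that $T_n\in C$. For a smooth function $p$ of $r=|x|$, the field
$$
\tau[p]:=-p(r)I+\frac{rp'(r)}{d-1}\,T_{x/r} \tag{4.1}
$$
is divergence-free away from the origin. In this section $x=(x',x_d)$, $\nu$ is the outward normal, and $F=0$. We distinguish two cases.

### 4.1 The case $T_n\in\partial C$

There is $A\in K\setminus\{0\}$ with $A:T_n=0$. Its average over the orthogonal maps fixing $n$ is $(\operatorname{tr}A)\,n\otimes n$, and $\operatorname{tr}A>0$ by Lemma 3.1(a). Hence $n\otimes n\in K$, so all elements of $C$ are negative semidefinite. Under either alternative of the theorem,
$$
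\gamma:=\sup_{\tau\in B}\tau_{dd}<+\infty.
$$

Consider a column standing on a slab whose exposed upper face is fixed:
$$
\Omega:=\{|x'|<2,\ -1<x_d<0\}\cup\{|x'|<1,\ -1<x_d<2\},\qquad\Gamma_0:=\{1<|x'|<2,\ x_d=0\}.
$$
Let $f=-\nu$ where $x_d>0$, and $f=0$ elsewhere. Let $N_t$ be the set of points of $\Omega$ within distance $t$ of the re-entrant edge $\{|x'|=1,\ x_d=0\}$. Then $|N_t|\le ct^2$.

*The static value is finite.* Let $\sigma\in P\cap\Lambda_\lambda$. Test equilibrium with
$$
v_t:=\big(0,\,-\min\{1,\operatorname{dist}(\cdot,\Gamma_0)/t\}\big).
$$
In the layer directly below $\Gamma_0$ we have $\sigma:\varepsilon(v_t)=\sigma_{dd}/t\le\gamma/t$. The rest of the support of $\varepsilon(v_t)$ lies in $\overline{N_t}$. Therefore
$$
\lambda L(v_t)\le\gamma|\Gamma_0|+c\|\sigma\|_{L^2(N_t)}.
$$
For small $t$, $L(v_t)$ equals the area of the top of the column. Letting $t\to0$ gives $\lambda^*\le(2^{d-1}-1)\gamma$.

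*The kinematic value is infinite.* Let $v\in Y$ with $\mathcal J(v)<+\infty$, so that $\varepsilon(v)\in K$ a.e. Choose $p$ with $p=0$ for $r\le1-t$, $p=1$ for $r\ge1$, and $0\le p'\le2/t$. Then $\tau[p]\in C$, and $\tau[p]\nu=f$ on the top and side of the column.

Integrate $\tau[p]:\varepsilon(v)\le0$ by parts over $\Omega\cap\{x_d>0\}$. This gives
$$
L(v)\le\frac ct\int_{\{1-t<|x'|<1,\ x_d=0\}}|v|\,ds\le\frac ct\int_{N_t}|\nabla v|\,dx\le c\|\nabla v\|_{L^2(N_t)}.
$$
The middle step is the trace–Poincaré inequality on the meridian half-discs of radius $t$ below the edge. It applies because $v$ vanishes on half of each diameter. Letting $t\to0$ gives $L(v)\le0$. Hence $\zeta^*=+\infty$.

### 4.2 The case $T_n\in\operatorname{int}C$

Let $\Omega:=\{|x'|<\eta x_d,\ 0<x_d<1\}$ with $\eta$ small. Let $\Gamma_0$ be the open base of this cone and $f=\nu$. Then $L(v)=\int_\Omega\operatorname{div}v\,dx$ on $Y$.

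*The kinematic value is infinite.* Let $v\in Y$ with $\varepsilon(v)\in K$ a.e. Extend $v$ by zero to the cone $\tilde\Omega$ of height $2$. There is $\epsilon>0$ such that $\tau[r-R]\in\operatorname{int}C$ whenever $(1-\epsilon)R\le r\le R$. This field has zero traction on the sphere $r=R$.

Suppose that $U_R(x)\subset\tilde\Omega$ and $v=0$ on $U_{(1-\epsilon)R}(x)$. Centre the field at $x$. Its product with $\varepsilon(v)$ has zero integral over the shell, and is negative wherever $\varepsilon(v)\ne0$. So $\varepsilon(v)=0$, and hence $v=0$, on $U_R(x)$. By iteration and connectedness, $v=0$ on $\tilde\Omega$. Thus $\zeta^*=+\infty$.

*The static value is finite.* Put $\phi(s):=-(s+t)^{-d}$ and $v_t:=(\phi'(x_d)x',\phi(x_d))$. Then
$$
|\varepsilon(v_t)-\phi'I|\le(d+1)\eta\,\phi',\qquad\operatorname{div}v_t=d\,\phi'.
$$
Since $I\in\operatorname{int}K$, for small $\eta$ we have $h(\varepsilon(v_t))\le c_3\operatorname{div}v_t$, with $c_3$ independent of $t$.

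Let $w_t:=\chi(x_d)v_t$, where $\chi$ is smooth, $\chi=1$ on $[0,1/2]$ and $\chi(1)=0$. As $t\to0$, we have $L(w_t)\to+\infty$, while $\nabla w_t$ stays bounded on $\{x_d>1/2\}$. Every $\sigma\in P\cap\Lambda_\lambda$ therefore gives
$$
\lambda L(w_t)\le c_3L(w_t)+O(1).
$$
Hence $\lambda^*\le c_3$. ∎

## 5 Regularization method

For $L\ne0$ in $Y^*$, the regularized limit load of [10, Section 5] is
$$
\psi(\alpha)=\sup\Big\{\lambda-\frac1{2\alpha}\|\sigma\|_2^2\ \Big|\ \sigma\in P\cap\Lambda_\lambda\Big\}.
$$
It is shown there that $\psi(\alpha)\to\lambda^*$ as $\alpha\to\infty$. Theorem 2.1 identifies the limit with $\zeta^*$ and gives a rate.

**Theorem 5.1.** *Let the assumptions of Theorem 2.1 hold and $\zeta^*<+\infty$. Then*
$$
0\le\zeta^*-\psi(\alpha)\le c\,\alpha^{-\beta/(2+\beta)}.
$$
*Moreover, every $v\in Y$ with $L(v)>0$, whether or not $\mathcal J(v)$ is finite, satisfies*
$$
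\zeta^*\le\frac{\mathcal J_M(v)}{L(v)}+cM^{-\beta}.
$$

*Proof.* Stresses with values in $B_M$ give $\psi(\alpha)\ge\lambda_M-M^2|\Omega|/(2\alpha)$. Take $M=\alpha^{1/(2+\beta)}$. The second assertion follows from $\lambda_M\le\mathcal J_M(v)/L(v)$. ∎

The constants come from a compactness argument and are not explicit.

## 6 Examples

We denote the principal stresses by $\tau_1\ge\dots\ge\tau_d$.

### 6.1 The Mohr–Coulomb and Hoek–Brown criteria

The Mohr–Coulomb set
$$
B=\{\tau\mid(\tau_1-\tau_d)+(\tau_1+\tau_d)\sin\varphi\le\gamma\},\qquad\gamma>0,
$$
satisfies (B1), (B2) and (S) for every $\varphi\in(0,\pi/2)$. The strength in (S) is $\gamma/(1-\sin\varphi)$. Theorem 2.1 therefore applies, also after adding a positive tension cut-off or a cap.

This conclusion is beyond the reach of [10, Theorem 2.3]. Assumption (D3) there forces $P_C=L^2(\Omega;C)$, and the inf-sup condition (D4) then requires
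$$
\|\tau\|_2\le c\sup_{v\in Y\setminus\{0\}}\frac{\int_\Omega\tau:\varepsilon(v)\,dx}{\|v\|_{W^{1,2}}}\qquad\forall\tau\in L^2(\Omega;C). \tag{6.1}
$$
Let $d=3$, $\sin\varphi\ge3/5$ and $0\in\Omega$. Take $p_t:=(r^2+t^2)^{-3/4}$ in (4.1). The eigenvalues of $\tau[p_t]$ lie in $[-p_t,-p_t/4]$, so $\tau[p_t]\in C$. Let $0\le\chi\in C_c^\infty(\Omega)$ equal $1$ near $0$. As $t\to0$, we have $\|\chi\tau[p_t]\|_2\to\infty$, whereas the divergence $\tau[p_t]\nabla\chi$ stays bounded. Thus (6.1) fails on every body.

The Hoek–Brown set $\{(\tau_1-\tau_d)^2+\gamma_1\tau_1\le\gamma_2\}$, with $\gamma_1,\gamma_2>0$, has $C=\{-tI\mid t\ge0\}$. Theorem 2.1 applies again. This set is not within a bounded distance of $C$, so (D3) fails.

### 6.2 The Drucker–Prager criterion

Let $B=\{\tau\mid|\tau^D|+\eta\operatorname{tr}\tau\le\gamma\}$, where $\eta,\gamma>0$ and $\tau^D$ is the deviator. This set is a translate of $C$. We have $|T_n^D|=\sqrt{(d-1)/d}$ and $\operatorname{tr}T_n=1-d$. By Theorems 2.1 and 2.2, $\lambda^*=\zeta^*$ for all bodies and loads satisfying (A1)–(A3) if and only if
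$$
\eta<\frac1{\sqrt{d(d-1)}}.
$$

### 6.3 The Rankine criterion

For $B=\{\tau\mid\tau_1\le\gamma\}$ with $\gamma>0$, the body of Section 4.1 has $\lambda^*\le(2^{d-1}-1)\gamma$ and $\zeta^*=+\infty$. A positive tensile strength therefore does not prevent a gap.

**Remark 6.1.** Theorem 4.1 in the arXiv version of [10] replaces (D4) by an inf-sup condition in the quotient $X/H$, where $X=L^2(\Omega;\mathbb S)$ and $H$ is the space of self-equilibrated stresses. Its proof uses that the image of $P$ in $X/H$ is closed. In the Rankine example (D3) holds, and the quotient condition follows from Korn's inequality. Closedness must therefore be added to that theorem as a hypothesis.

## 7 Conclusion

For homogeneous isotropic materials satisfying (B1) and (B2), finite equibiaxial compressive strength (uniaxial in two dimensions) guarantees equality of the static and kinematic limit loads. The common value is the same for all stress spaces between $L^\infty$ and $L^2$, and for all velocity spaces between $\mathcal V$ and $Y$. For conical criteria, and for materials of finite tensile strength, the condition is also necessary.

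The proof uses both isotropy and homogeneity, so anisotropic and layered bodies are not covered. The converse also leaves open those yield sets with $T_n\in\partial C$ whose tensile strength grows without bound under lateral compression.

## References

1. E. Christiansen, Limit analysis in plasticity as a mathematical programming problem, *Calcolo* 17 (1980), 41–65.
2. E. Christiansen, Limit analysis of collapse states, in *Handbook of Numerical Analysis*, Vol. IV, North-Holland, 1996.
3. R. J. DiPerna, P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, *Invent. Math.* 98 (1989), 511–547.
4. E. Gagliardo, Caratterizzazioni delle tracce sulla frontiera relative ad alcune classi di funzioni in $n$ variabili, *Rend. Sem. Mat. Univ. Padova* 27 (1957), 284–305.
5. J. Haslinger, S. Repin, S. Sysala, Inf-sup conditions on convex cones and applications to limit load analysis, *Math. Mech. Solids* 24 (2019), 3331–3353.
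6. D. S. Jerison, C. E. Kenig, Boundary behavior of harmonic functions in non-tangentially accessible domains, *Adv. Math.* 46 (1982), 80–147.
7. M. Lucchesi, M. Šilhavý, N. Zani, On the choice of functions spaces in the limit analysis for masonry bodies, *J. Mech. Mater. Struct.* 7 (2012), no. 8–9.
8. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
9. D. Serre, Divergence-free positive symmetric tensors and fluid dynamics, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 35 (2018), 1209–1234.
10. S. Sysala, J. Haslinger, B. D. Reddy, S. Repin, An abstract inf-sup problem inspired by limit analysis in perfect plasticity and related applications, arXiv:2009.03535.
11. S. Sysala, E. Hrubešová, Z. Michalec, F. Tschuchnigg, Optimization and variational principles for the shear strength reduction method, arXiv:2101.01005.
12. R. Temam, *Mathematical Problems in Plasticity*, Gauthier-Villars, 1985.
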